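\documentclass[12pt, leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\eof}{\hfill {\it Q.E.D.} \vspace*{0.3cm}}

\title{Time-Inconsistent Mean--Variance Portfolio Selection with a Random
Interest Rate: A Sharp Condition for Existence and Uniqueness of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

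\begin{document}
\maketitle

\begin{abstract}
Hu, Jin and Zhou proved that the mean--variance problem with weight
$\mu_1x+\mu_2$ on the mean, where $x$ is current wealth and $\mu_1\ge0$, has a
unique open-loop equilibrium in a complete market with a bounded random risk
premium and a deterministic interest rate. In this paper, we determine how far
the assumption on the rate can be relaxed among bounded adapted rates $r$, with
the equilibrium inequality imposed at almost every time. Let $M$ be the
martingale with terminal value $\exp\int_0^Tr_sds$. If $\ang{M}_T$ has
exponential moments of all orders, then there is exactly one equilibrium for
every bounded risk premium, all $\mu_1\ge0$ and $\mu_2$, and every initial
wealth. If it does not, and the Brownian motion has dimension at least two, then
for $\mu_2=0$ and every large $\mu_1$ we construct a bounded risk premium for
which no nonzero initial wealth admits an equilibrium. Finally, we exhibit a
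market with an arbitrarily small two-valued rate in which, for a suitable
$\mu_1$, there is a continuum of equilibria with unbounded values.
\end{abstract}

{\bf AMS subject.} 91G10, 93E20, 60H10, 60G44

\section{Introduction}

An investor who re-evaluates a mean--variance criterion as time passes will want
to abandon the plan made at the start. Following Strotz \cite{Strotz}, one then
looks for an equilibrium among the investor's successive selves.

Basak and Chabakauri \cite{BC} find such an equilibrium, in feedback form, for
constant risk aversion. Bj\"ork, Murgoci and Zhou \cite{BMZ} let the risk
aversion depend on wealth. Hu, Jin and Zhou \cite{HJZ1} introduce open-loop
equilibria and construct one for the criterion
$\frac12{\rm Var}_t(X_T)-(\mu_1X_t+\mu_2)\E_t[X_T]$, $\mu_1\ge0$, in a complete
market. In \cite{HJZ2} they prove that it is the only one. Their risk premium is
an arbitrary bounded adapted process, but their interest rate is deterministic.

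This asymmetry is absent from the pre-committed problem, which Lim and Zhou
\cite{LZ} solve with all coefficients random. For equilibria, random rates have
been treated when $\mu_1=0$: Wei and Wang \cite{WW} address existence and Wang
\cite{Wang} addresses uniqueness. For $\mu_1>0$ the uniqueness theorem of
\cite{Wang} again requires a deterministic rate. To our knowledge, neither a
general existence and uniqueness theorem nor a counterexample has been published
for this model when the rate is random and $\mu_1>0$. The difficulty is that the
scalar Riccati backward stochastic differential equation (BSDE) of \cite{HJZ1}
becomes a coupled quadratic system with unbounded coefficients.

In this paper, we identify the bounded rates to which the theorem of Hu, Jin and
Zhou extends. With $M_t=\E_t[\exp\int_0^Tr_sds]$, the condition is
\begin{equation}\label{E}
\E\big[e^{\lambda\ang{M}_T}\big]<\infty\quad\mbox{for every }\lambda>0.
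\end{equation}
Under (\ref{E}) there is exactly one equilibrium, however large the bounded risk
premium, the horizon and $\mu_1$ may be. Conversely, in a market driven by at
least two Brownian motions, {\it every} bounded rate violating (\ref{E}) is part
of a counterexample: for $\mu_2=0$, large $\mu_1$ and a suitable bounded risk
premium, no nonzero initial wealth admits an equilibrium. A Vasicek rate with a
cap and a floor satisfies (\ref{E}). A rate whose integral is random and takes
finitely many values never does, however small the rate is.

We require the equilibrium inequality at almost every time, while \cite{HJZ2}
requires it at every time. Our uniqueness and nonexistence statements therefore
hold for the definition of \cite{HJZ2} as well. We prove existence in that
stronger sense when the volatility of $M$ is bounded.

The main work is the counterexample. We first show that, when (\ref{E}) fails,
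there is a bounded positive martingale orthogonal to $M$ which, used as an
integrand, produces a stochastic exponential with an infinite moment of order
$7/4$. We then solve the Riccati system backwards: its solution is prescribed,
and the risk premium is the unknown. For the positive result the key is an a
priori bound that does not depend on the risk premium.

Some of the tools have precedents. Truncation of the Riccati equation is used in
\cite{HJZ1}, and subtracting a linear ansatz from an arbitrary equilibrium is
the method of \cite{HJZ2}. The conditional and uniform version of (\ref{E}) says
that Kazamaki's quadratic critical exponent of $M$ is infinite \cite{Kaz}.
Delbaen and Tang \cite{DT} relate that exponent to the spectral radius of
stochastic integration against $M$.

Section \ref{sec-form} gives the model and the main theorem. Section
\ref{sec-char} characterizes equilibria when the rate is random. Sections
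\ref{sec-pos} and \ref{sec-neg} prove the two directions of the main theorem.
Section \ref{sec-ex} shows that uniqueness, too, can fail without (\ref{E}), and
Section \ref{sec-concl} lists what remains open. Two computations are deferred
to the appendices.

\section{Problem Formulation}\label{sec-form}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$(\cF_t)$, fix $T>0$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. All processes are
progressively measurable. We use the following notation:
\begin{center}
\begin{tabular}{rl}
$L^2_\cF$:& processes $f$ with $\E\int_0^T|f_s|^2ds<\infty$.\\
$\cS^2$:& continuous processes $V$ with $\E\sup_t|V_t|^2<\infty$.\\
$f\cdot W$:& the integral $\int f'dW$, where $'$ denotes transposition.\\
$\cE(\cdot)$:& the stochastic exponential.
\end{tabular}
\end{center}
A continuous process {\it has all moments} if its supremum norm is in $L^n$ for
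every $n$. The letter $C$ denotes a constant that may change from line to line.

The interest rate $r$ and the $\R^d$-valued risk premium $\theta$ are bounded
processes. A strategy is an $\R^d$-valued process $u\in L^2_\cF$, and its wealth
$X\in\cS^2$ solves
\begin{equation}\label{wealth}
dX_s=(r_sX_s+\theta_s'u_s)ds+u_s'dW_s,\qquad X_0=x_0.
\end{equation}
For constants $\mu_1\ge0$ and $\mu_2\in\R$, the cost at time $t$ is
$$J(t,X_t;u)=\tfrac12{\rm Var}_t(X_T)-(\mu_1X_t+\mu_2)\E_t[X_T].$$

\begin{definition}
A strategy $u$ with wealth $X$ is an equilibrium at time $t\in[0,T)$ if, for
every square-integrable $\cF_t$-measurable $v$,
$$\liminf_{\varepsilon\downarrow0}
\frac{J(t,X_t;u+v\id_{[t,t+\varepsilon)})-J(t,X_t;u)}{\varepsilon}\ge0
\quad a.s.$$
It is an equilibrium if this holds for almost every $t$.
\end{definition}
Limits in $\varepsilon$ are understood along arbitrary deterministic sequences.

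Put $\bar r=\|r\|_\infty$, $b=e^{\bar rT}$ and
$$B_t=e^{\int_0^tr_sds},\qquad M_t=\E_t[B_T]=M_0+(\rho\cdot W)_t,\qquad
\phi=\rho+M\theta .$$
Then $b^{-1}\le M\le b$. Our main result, which follows from Theorems
\ref{thm-pos} and \ref{thm-neg}, reads as follows.

\begin{theorem}\label{main}
Let $d\ge2$ and let $r$ be a bounded rate. The following are equivalent.
\begin{itemize}
\item[(a)] Condition (\ref{E}) holds.
\item[(b)] For all bounded $\theta$, $\mu_1\ge0$ and $\mu_2,x_0\in\R$ there is
exactly one equilibrium.
\item[(c)] For all bounded $\theta$ and $\mu_1\ge0$ there is at least one
equilibrium when $\mu_2=0$ and $x_0=1$.
\end{itemize}
The implication from (a) to (b) also holds for $d=1$.
\end{theorem}

Both sides of (\ref{E}) contain natural models. Suppose that $r_t$ is a bounded
functional of the path of $W$, Lipschitz in the supremum norm uniformly in $t$.
This covers deterministic rates and Vasicek rates with a cap and a floor. Then
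$B_T$ is a Lipschitz functional, so $\rho$ is bounded by the Clark--Ocone
formula, and (\ref{E}) holds.

Suppose instead that the support of the law of $B_T$ has a gap $(x,y)$. With
positive probability $M$ reaches the midpoint of the gap, and it must then leave
the gap by time $T$. On that event $\ang{M}_T$ dominates the exit time of a
Brownian motion from $(x,y)$. This exit time has a finite exponential moment of
order $\lambda$ if and only if $\lambda<\pi^2/(2(y-x)^2)$. Hence (\ref{E})
fails.

We will use three known estimates. A process $a\ge0$ has {\it potential at most
$c$} if $\E_\tau\int_\tau^Ta_sds\le c$ for all stopping times $\tau\le T$. A
process $f$ is {\it BMO} if $|f|^2$ has bounded potential. Since $M$ is bounded,
$\rho$ and $\phi$ are BMO.
\begin{itemize}
\item[(F1)] If $a$ has potential at most $c$, then
$\E_t(\int_t^Ta_sds)^n\le n!\,c^n$. In particular
$\E\exp(\lambda\int_0^Ta_sds)<\infty$ for $\lambda<1/c$ \cite[Chapter 2]{Kaz}.
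\item[(F2)] For such $a$ and $V\in\cS^2$ we have
$\|\int_0^T|V_s|a_sds\|_{L^2}\le Cc\,\|\sup_s|V_s|\|_{L^2}$, with $C$ universal
\cite[Lemmas 1.4 and 1.6]{DT}.
\item[(F3)] If $|f|^2$ has potential at most $c$, then $\cE(f\cdot W)$ is a
martingale. Moreover $\E_t[(\cE(f\cdot W)_T/\cE(f\cdot W)_t)^{p_0}]\le C$ for
some $p_0>1$ and $C$ depending only on $c$ \cite[Theorems 2.3 and 3.1]{Kaz}.
\end{itemize}

\section{Necessary and Sufficient Condition of Equilibrium Strategies}
\label{sec-char}

The characterization in \cite[Section 3]{HJZ2} is proved for a deterministic
rate, so we derive the version we need; compare also \cite{Wang}. To a strategy
with wealth $X$ we attach the processes
$$m_t=\E_t[X_T],\qquad Y_t=\E_t[B_TX_T],\qquad K=m+\mu_1X+\mu_2 .$$

\begin{proposition}\label{char}
A strategy is an equilibrium if and only if
\begin{equation}\label{foc}
dY=(K\phi-Y\theta)'dW.
\end{equation}
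In that case it is an equilibrium at every time $t$ such that $\rho$ is bounded
on $[t,t+\varepsilon]\times\Omega$ for some $\varepsilon>0$.
\end{proposition}
\pf Write $dY=Z'dW$. The perturbation $v\id_{[t,t+\varepsilon)}$ changes $X_T$
by $V=B_Tv'\int_t^{t+\varepsilon}B_s^{-1}(dW_s+\theta_sds)$. It therefore
changes the cost by $\E_t[V(X_T-K_t)]+\frac12{\rm Var}_t(V)$. The second term
lies in $[0,C\varepsilon|v|^2]$. By the product rule the first equals
$$v'\E_t\int_t^{t+\varepsilon}\Lambda(s;t)ds,\qquad
\Lambda(s;t):=B_s^{-1}(Z_s+Y_s\theta_s-K_t\phi_s).$$

For any $f\in L^2_\cF$ and almost every $t$ we have
$\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}f_sds\to f_t$ a.s. Indeed, the
pathwise averages converge by Lebesgue's theorem. They are dominated by the
pathwise Hardy--Littlewood maximal function, which is in $L^2(dt\otimes d\p)$,
so conditional dominated convergence applies.

Apply this to $B^{-1}(Z+Y\theta)$ and to $B^{-1}\phi$. For almost every $t$, the
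lower limit in the definition lies between $v'\Lambda(t;t)$ and
$v'\Lambda(t;t)+C|v|^2$. It is nonnegative for all $v$ if $\Lambda(t;t)=0$.
Otherwise it is negative with positive probability for
$v=-\Lambda(t;t)/(2C(1+|\Lambda(t;t)|))$. This proves the equivalence.

Under (\ref{foc}) we have $\Lambda(s;t)=B_s^{-1}(K_s-K_t)\phi_s$. Since
$\E_t\sup_{s\in[t,t+\varepsilon]}|K_s-K_t|\to0$ for every $t$, the last
assertion follows. \eof

When $\mu_2=0$, the ansatz $m=\nu Y$, $X=\ell Y$ leads to the Riccati system
\begin{equation}\label{ric}
\left\{\begin{array}{ll}
d\nu=\zeta'(dW-\eta\,dt),&\nu_T=B_T^{-1},\\
d\ell=[r\ell+\theta'(\chi+\ell\eta)]dt+\chi'(dW-\eta\,dt),\quad&\ell_T=B_T^{-1},\\
\kappa=\nu+\mu_1\ell,\qquad\eta=\kappa\phi-\theta.
\end{array}\right.
\end{equation}
We call a solution {\it regular} if $\nu$ and $\ell$ are bounded and strictly
positive. Then $\eta$ is BMO. So are $\zeta$ and $\chi$, by It\^o's formula for
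$\nu^2$ and $\ell^2$, localization and Young's inequality. A regular solution
decouples the problem.

\begin{proposition}\label{dec}
Given a regular solution of (\ref{ric}), put $\alpha=\phi'\zeta$ and
$\beta=\phi'(\chi-\ell\theta)$. The substitution
$$p=m-\nu Y+\mu_2,\qquad q=X-\ell Y$$
is a bijection between equilibria and triples $(Y,p,q)$ in $\cS^2$ which, with
$\Delta=p+\mu_1q$ and some integrands $P,Q$, satisfy
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
dp=-\alpha\Delta\,dt+P'dW,&p_T=\mu_2,\\
dq=(rq-\beta\Delta)dt+Q'(dW+\theta\,dt),\quad&q_T=0,\\
dY=(\eta Y+\Delta\phi)'dW,&\ell_0Y_0+q_0=x_0.
\end{array}\right.
\end{equation}
\end{proposition}
\pf The substitution is invertible and preserves $\cS^2$. Since
$K=\kappa Y+\Delta$, the third line of (\ref{lin}) is (\ref{foc}) together with
$X_0=x_0$. Given that line, the first two equations say that $m$ is a local
martingale and that $X$ satisfies (\ref{wealth}) for some integrand $u$; see
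Appendix A. The terminal conditions say that $m_T=X_T=Y_T/B_T$.

Thus an equilibrium gives a solution of (\ref{lin}). Conversely, for a solution
in $\cS^2$ both $m$ and $Y$ are true martingales, and It\^o's formula for $X^2$
gives $u\in L^2_\cF$. Proposition \ref{char} then applies. \eof

\section{Existence and Uniqueness When All Exponential Moments Are Finite}
\label{sec-pos}

In this section $d\ge1$ and (\ref{E}) holds. Consequently
$A_t:=\int_0^t|\phi_s|^2ds$ satisfies $\E e^{\lambda A_T}<\infty$ for all
$\lambda$. For every bounded process $\kappa$, the martingale
$$Y^\kappa:=\cE((\kappa\phi-\theta)\cdot W)$$
and its reciprocal then have all moments.

\begin{theorem}\label{thm-pos}
Under (\ref{E}), there is exactly one equilibrium for all bounded $\theta$,
$\mu_1\ge0$ and $\mu_2,x_0\in\R$. Its wealth has all moments. If $\rho$ is
bounded, it is an equilibrium at every time.
\end{theorem}
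\pf Theorem \ref{thm-ric} below supplies a regular solution of (\ref{ric}). We
must show that (\ref{lin}) has exactly one solution in $\cS^2$. Let $\Phi$ be
the $2\times2$ matrix solution of
$$d\Phi=\Phi\,({\bf a}\,dt-{\bf e}\,\theta'dW),\quad\Phi_0=I,\qquad
{\bf a}=\begin{pmatrix}\alpha&\mu_1\alpha\\ \beta&\mu_1\beta-r\end{pmatrix},
\quad{\bf e}=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
For every $\varepsilon>0$ we have
$|{\bf a}|\le\varepsilon(|\zeta|^2+|\chi|^2)+C_\varepsilon(1+|\phi|^2)$. By (F1)
and the Cauchy--Schwarz inequality, $\int_0^T|{\bf a}|dt$ has exponential
moments of all orders. It\^o's formula gives
$|\Phi_t|^2\le C\exp(2\int_0^t|{\bf a}|ds)\,\cE(f\cdot W)_t$ with $f$ bounded,
and a bound of the same form for $\Phi^{-1}$. So $\Phi$ and $\Phi^{-1}$ have all
moments.

By the product rule, the first two differential equations in (\ref{lin}) hold if
and only if $\Phi\,(p,q)'$ is a local martingale. For $p,q\in\cS^2$ this process
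has an integrable supremum. Hence the only solution in $\cS^2$ is
$$(p_t,q_t)'=\Phi_t^{-1}\E_t[\Phi_T(\mu_2,0)'],$$
which has all moments. The third line of (\ref{lin}) then has the unique
solution
$$Y_t=Y^\kappa_t\Big(\frac{x_0-q_0}{\ell_0}
+\int_0^t\frac{\Delta_s}{Y^\kappa_s}\phi_s'(dW_s-\eta_sds)\Big).$$
It has all moments, and so does $X=\ell Y+q$. The last assertion follows from
Proposition \ref{char}. \eof

For $\mu_2=0$ we get $p=q=0$, and the equilibrium is the linear feedback
$u=(\eta+\chi/\ell)X$. We now solve the Riccati system.

\begin{theorem}\label{thm-ric}
Under (\ref{E}), system (\ref{ric}) has a regular solution with
$\kappa\le\bar\kappa:=b+b^2\max(\mu_1,b)$.
\end{theorem}
\pf Let $H=B^{-1}\cE(-\theta\cdot W)$. For a process $\kappa$ with values in
$[0,\bar\kappa]$ put $R^\kappa_t=Y^\kappa_T/Y^\kappa_t$, and define the
continuous processes
$$\nu^\kappa_t=\E_t\Big[\frac{R^\kappa_t}{B_T}\Big],\qquad
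\ell^\kappa_t=\E_t\Big[\frac{R^\kappa_tH_T}{B_TH_t}\Big],\qquad
\cT\kappa=(\nu^\kappa+\mu_1\ell^\kappa)\wedge\bar\kappa .$$
By (F3), $\E_t[(R^\kappa_t)^{p_0}]\le C$, with $p_0>1$ and $C$ independent of
$\kappa$ and $t$. Every conditional moment of $H_T/H_t$ is bounded. Therefore
$0<\nu^\kappa\le b$ and $0<\ell^\kappa\le C$. Also
$F_t:=(1+\mu_1H_T/H_t)/B_T$ satisfies $\E_t[R^\kappa_tF_t^2]\le C$.

\medskip\noindent{\it Step 1: a fixed point of $\cT$.} Take two processes
$\kappa,\tilde\kappa$ and write $R=R^\kappa_t$, $\tilde R=R^{\tilde\kappa}_t$.
The Cauchy--Schwarz inequality, the bound $2-2\sqrt x\le-\log x$ and Girsanov's
theorem give
\begin{align*}
|\cT\kappa-\cT\tilde\kappa|_t^2
&\le|\E_t[(R-\tilde R)F_t]|^2\le C\,\E_t\big[(R^{1/2}-\tilde R^{1/2})^2\big]\\
&\le C\,\E_t[R\log(R/\tilde R)]
=\frac C2\,\E_t\Big[R\int_t^T|\kappa-\tilde\kappa|^2dA\Big].
\end{align*}
Fix $n$ so large that $n/(n-1)<p_0$. Then $\E_t[R^{n/(n-1)}(A_T-A_t)]\le C$ by
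(F1). H\"older's inequality yields
\begin{equation}\label{pic}
|\cT\kappa-\cT\tilde\kappa|_t^{2n}\le
C_0\,\E_t\int_t^T|\kappa-\tilde\kappa|^{2n}dA
\end{equation}
for a constant $C_0$. Let $\kappa^0=0$ and $\kappa^{j+1}=\cT\kappa^j$. By
induction,
$|\kappa^{j+1}-\kappa^j|_t^{2n}\le\bar\kappa^{2n}C_0^j\,\E_t[(A_T-A_t)^j]/j!$.
Hence
$$\E\int_0^T|\kappa^{j+1}-\kappa^j|^{2n}dA
\le\bar\kappa^{2n}C_0^j\frac{\E[A_T^{j+1}]}{(j+1)!}
\le C\,2^{-j}\,\E e^{2C_0A_T}.$$
So $\kappa^j$ converges in $L^{2n}(dA\,d\p)$ to a process $\kappa$ with values
in $[0,\bar\kappa]$. By (\ref{pic}) and dominated convergence,
$$\E\int_0^T|\cT\kappa^j-\cT\kappa|^{2n}dA\le
C_0\,\E\int_0^TA\,|\kappa^j-\kappa|^{2n}dA\to0 .$$
Thus $\cT\kappa=\kappa$ almost everywhere for $dA\,d\p$. The map $\cT$ depends
on $\kappa$ only through $\kappa\phi$. After replacing $\kappa$ by $\cT\kappa$
we therefore have $\cT\kappa=\kappa$ identically.

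\medskip\noindent{\it Step 2: the truncation is inactive.} Drop the superscript
$\kappa$. The claim is clear if $\mu_1=0$, so let $\mu_1>0$. Let $\Q$ have
density $\cE(-\theta\cdot W)_T$, with Brownian motion $W^\Q=W+\int\theta\,dt$.
Put
$$\xi=Y_T/B_T>0,\qquad w_t=\E^\Q_t[\xi],\qquad y=Y/M,\qquad X=\ell Y .$$
Then $X_t=\E^\Q_t[\xi B_t/B_T]$, so $w/b\le X\le bw$. Since
$\eta-\rho/M=(\kappa M-1)\phi/M$, It\^o's formula gives
$$dy=(\kappa M-1)\,y\,\frac{\phi'}M\Big(dW^\Q-\frac\phi M\,dt\Big),\qquad
y_T=w_T=\xi.$$

Let $c=\min(1,\mu_1/b)$. On $\{cw>y\}$ we have $\mu_1X\ge cw>y$, that is,
$\mu_1\ell M>1$. As $\bar\kappa M\ge1$ too, $\kappa M\ge1$ on this set. By
Tanaka's formula, $(cw-y)^+$ is a local $\Q$-submartingale. It is dominated by
the $\Q$-martingale $w$ and vanishes at $T$, so it vanishes identically. Hence
$y\ge cw\ge cX/b$, and
$$\nu+\mu_1\ell=\nu+\frac{\mu_1X}{My}\le b+\frac{\mu_1b^2}c=\bar\kappa .$$

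We conclude that $\kappa=\nu+\mu_1\ell$. By construction $\nu Y$ and $H\ell Y$
are martingales. By the product rule, these two facts are the two equations in
(\ref{ric}). \eof

\section{Nonexistence When Some Exponential Moment Is Infinite}\label{sec-neg}

\begin{theorem}\label{thm-neg}
Let $d\ge2$ and let $r$ be a bounded rate violating (\ref{E}). For every
sufficiently large $\mu_1$ there is a bounded risk premium $\theta$ such that,
when $\mu_2=0$, no $x_0\ne0$ admits an equilibrium. For each other value of
$\mu_2$, at most one $x_0$ admits an equilibrium.
\end{theorem}
\pf {\it Step 1: choice of $\kappa$.} Suppose
$\E e^{\lambda\ang{M}_T}=\infty$. For $t_1<T$ and stopping times $\tau\ge t_1$,
$$\E_\tau[\ang{M}_T-\ang{M}_\tau]\le\E_\tau[(B_T-B_\tau)^2]
\le(b\bar r(T-t_1))^2 .$$
By (F1) we can fix $t_1\in(0,T)$ with
$\E e^{2\lambda(\ang{M}_T-\ang{M}_{t_1})}<\infty$. The Cauchy--Schwarz
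inequality then forces $\E e^{2\lambda\ang{M}_{t_1}}=\infty$.

The martingale $L_t=\int_0^te^{\bar rs}dM_s$ is bounded, by integration by
parts, and $\ang{L}\ge\ang{M}$. Theorem \ref{thm-mart} below provides a
continuous martingale $N$ on $[0,t_1]$ and a constant $\bar N$ such that
\begin{equation}\label{N}
2b\le N\le\bar N,\qquad\ang{N,L}=0,\qquad
\cE\Big(\int N\,dL\Big)_{t_1}\notin L^{7/4}.
\end{equation}
Take any $\mu_1\ge b^4\bar N$. With $z_t=(t-t_1)/(T-t_1)$, define
$$\kappa_t=e^{\bar rt}N_t\quad(t\le t_1),\qquad
\kappa_t=\kappa_{t_1}^{1-z_t}\Big(\frac{1+\mu_1}{B_t}\Big)^{z_t}\quad(t>t_1).$$
After $t_1$ the logarithmic derivative of $\kappa$ is
$$\frac1{T-t_1}\log\frac{1+\mu_1}{B_t\kappa_{t_1}}-z_tr_t
\ge\frac{\log b^2}T-\bar r=\bar r .$$
Thus $\kappa$ is bounded, $\kappa\ge2b$, $\kappa_T=(1+\mu_1)/B_T$, and
\begin{equation}\label{kap}
d\kappa=\kappa g\,dt+\upsilon'dW,\qquad\upsilon'\rho=0,
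\end{equation}
where $g\ge\bar r$ is bounded and $\upsilon$ is BMO.

\medskip\noindent{\it Step 2: choice of $\theta$.} Let $\nu_t\in[b^{-1},b]$ be
the conditional expectation of $B_T^{-1}$ given $\cF_t$ under the measure with
density $\cE(\kappa\rho\cdot W)_T$. Then $d\nu=\zeta'(dW-\kappa\rho\,dt)$ for
some $\zeta$. Set
$$\ell=(\kappa-\nu)/\mu_1,\qquad\chi=(\upsilon-\zeta)/\mu_1,\qquad
\psi=\kappa M-1 .$$
Note that $\kappa-\nu\ge b$, $\psi\ge1$ and $\ell_T=B_T^{-1}$. None of these
processes involves $\theta$.

Since $d\ge2$, there is a process $e$ of unit vectors with $e'\zeta=0$. We look
for $\theta=\vartheta e$ with $\vartheta$ scalar. Then
$\eta=\kappa\rho+\psi\theta$ and $\zeta'\eta=\kappa\zeta'\rho$. So the first
equation in (\ref{ric}) holds for every $\vartheta$. By Appendix B, the second
one is equivalent to
\begin{equation}\label{quad}
(\kappa-\nu)\psi\,\vartheta^2
+e'\big[(1-\psi)\upsilon+\kappa(\kappa-\nu)\rho\big]\vartheta
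=\kappa g-r(\kappa-\nu).
\end{equation}
The right side is nonnegative and bounded, and the leading coefficient is at
least $b$. Hence both roots are real and their product is bounded, although the
middle coefficient may be unbounded. Let $\vartheta$ be the root of smaller
absolute value, the nonnegative one in case of a tie. Then $\theta$ is bounded,
and $(\nu,\ell)$ is a regular solution of (\ref{ric}) for this $\theta$.

\medskip\noindent{\it Step 3: every equilibrium follows the ansatz.} Let
$\mu_2=0$ and let $(Y,p,q)$ solve (\ref{lin}) in $\cS^2$. We show that $p=q=0$.
With $U=P+\mu_1Q$,
\begin{equation}\label{delta}
d\Delta=\big[-(\alpha+\mu_1\beta)\Delta+r(\Delta-p)+\theta'(U-P)\big]dt+U'dW.
\end{equation}
Because $\upsilon'\rho=0$,
$$|\alpha+\mu_1\beta|=|\phi'(\upsilon-\mu_1\ell\theta)|
=|M\theta'\upsilon-\mu_1\ell\phi'\theta|\le C(1+|\upsilon|+|\rho|).$$
Restricted to a time interval of length $\delta\le1$, this coefficient therefore
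has potential at most $C\sqrt\delta$. The coefficient $|\alpha|\le|\phi||\zeta|$
has bounded potential.

Suppose $p_t=q_t=0$ for some $t$, as is the case for $t=T$. Let
$\|\cdot\|_\cS$ and $\|\cdot\|$ be the norms of $\cS^2$ and $L^2_\cF$ on
$[t-\delta,t]$. If $V\in\cS^2$, $V_t=0$ and $dV=f\,ds+Z'dW$, then Doob's
inequality gives
$\|V\|_\cS+\|Z\|\le C\|\int_{t-\delta}^t|f|ds\|_{L^2}$. Applied to $p$, with
(F2), this yields
$$\|p\|_\cS+\|P\|\le C\|\Delta\|_\cS .$$
It\^o's formula for $\Delta^2$, (F2) and localization now show $\|U\|<\infty$.
Applying the same estimate to (\ref{delta}) we obtain
$$\|\Delta\|_\cS+\|U\|\le
C\sqrt\delta\,\big(\|\Delta\|_\cS+\|U\|+\|p\|_\cS+\|P\|\big)
\le C\sqrt\delta\,\big(\|\Delta\|_\cS+\|U\|\big).$$
The constants depend on neither $t$ nor $\delta$. For small $\delta$ it follows
that $\Delta=p=q=0$ on $[t-\delta,t]$. Finitely many such intervals cover
$[0,T]$.

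\medskip\noindent{\it Step 4: the ansatz is not admissible.} Suppose there is an
equilibrium with $\mu_2=0$ and $x_0\ne0$. By Proposition \ref{dec} and Step 3,
$Y=(x_0/\ell_0)\cE(\eta\cdot W)$. So $\cE(\eta\cdot W)_{t_1}\in L^2$. Since
$N\,dL=\kappa\rho'dW$ on $[0,t_1]$,
$$\cE\Big(\int N\,dL\Big)_{t_1}=\cE(\eta\cdot W)_{t_1}
\exp\Big(-\int_0^{t_1}\psi\theta'dW
+\int_0^{t_1}\big(\kappa\psi\theta'\rho+\tfrac12\psi^2|\theta|^2\big)dt\Big).$$
The last factor is in every $L^n$. Indeed, $\kappa$ and $\psi\theta$ are
bounded, $\int_0^T|\rho|dt\le(T\ang{M}_T)^{1/2}$, and $\ang{M}_T$ has some
exponential moment by (F1). By H\"older's inequality the left side is in
$L^{7/4}$, contradicting (\ref{N}).

Finally, (\ref{wealth}) and (\ref{foc}) are linear. The difference of two
equilibria with the same $\mu_2$ is thus an equilibrium for $\mu_2=0$, so their
initial wealths agree. \eof

We still have to construct $N$. The idea is to keep $N$ at a low level and raise
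it briefly whenever $L$ is about to make an unusually large upward move. An
adapted process cannot know when that will happen, and a martingale can rise
only with small probability. We show that the gain outweighs both losses.

\begin{theorem}\label{thm-mart}
Let $d\ge2$ and $k>0$. Let $L$ be a bounded martingale on $[0,t_1]$ with $L_0=0$
and $\E e^{\lambda\ang{L}_{t_1}}=\infty$ for some $\lambda>0$. Then there is a
bounded continuous martingale $N\ge k$ with $\ang{N,L}=0$ and
$\cE(\int N\,dL)_{t_1}\notin L^{7/4}$.
\end{theorem}
\pf Put $\gamma=7/4$ and $c_-=2k$. A level $c_+>c_-$ will be chosen in Step 2.
For a stopping time $\sigma\le t_1$, let $\cN(\sigma,c)$ be the set of
continuous martingales $N$ on $[\sigma,t_1]$ that start from $N_\sigma=c$, take
values in $[k,2c_+]$ and satisfy $\ang{N,L}=0$. Write
$$\cE^N(\sigma,\tau)=\exp\Big(\int_\sigma^\tau N\,dL
-\frac12\int_\sigma^\tau N^2d\ang{L}\Big).$$
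For a finite $\cF_\sigma$-measurable $w\ge0$, set
$$S(\sigma,c,w)=\sup_{N\in\cN(\sigma,c)}
\E\big[w\,\cE^N(\sigma,t_1)^\gamma\big]\in[0,\infty].$$
We may assume that $W$ is defined on $[0,\infty)$. Integrating against $W$ a
unit vector orthogonal to the integrand of $L$ gives a one-dimensional Brownian
motion $W^\perp$ with $\ang{W^\perp,L}=0$.

\medskip\noindent{\it Step 1: martingales imitate a switching rule, at a fixed
price per switch.} Fix numbers $1=a_0<a_1<\dots<a_{j^*}$, and put
$$\tau_j=\inf\{t:\ang{L}_t\ge a_j\}\wedge t_1,\qquad
\Omega^*=\{\ang{L}_{t_1}>a_{j^*}\}.$$
Let $c_j=c_-$ for even $j$ and $c_j=c_+$ for odd $j$. Let $\hat N=c_j$ on
$[\tau_j,\tau_{j+1})$. Set $\pi_j=k/(c_+-k)$ for odd $j$ and
$\pi_j=c_+/(2c_+-c_-)$ for even $j$. We claim that for $0\le j<j^*$, every
stopping time $\sigma$ with $\tau_j\le\sigma\le\tau_{j+1}$, and every $w$,
\begin{equation}\label{switch}
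S(\sigma,c_j,w)\ge\pi_{j+1}\cdots\pi_{j^*-1}\,
\E\big[w\,\id_{\Omega^*}\,\cE^{\hat N}(\sigma,\tau_{j^*})^\gamma\big].
\end{equation}

We use backward induction. For $j=j^*-1$ take $N$ constant. Then
$\cE^N(\sigma,\cdot)$ is a martingale, and (\ref{switch}) follows from Jensen's
inequality.

Let $j<j^*-1$ and $h>0$. Put $N^h=c_j$ on $[\sigma,\tau_{j+1}]$, and
$N^h_t=c_j+h(W^\perp_t-W^\perp_{\tau_{j+1}})$ afterwards. Let $\sigma_h'$ be its
exit time from $(k,c_+)$ if $j$ is even, and from $(c_-,2c_+)$ if $j$ is odd.
The event $G_h$ that it exits at $c_{j+1}$ is independent of $\cF_{\tau_{j+1}}$
and has probability $\pi_{j+1}$. Let $\sigma_h=\sigma_h'\wedge\tau_{j+2}$. On
$G_h\cap\{\sigma_h'\le\tau_{j+2}\}$, continue $N^h$ after $\sigma_h$ by an
arbitrary element of $\cN(\sigma_h,c_{j+1})$. Elsewhere, stop it at $\sigma_h$.
The result belongs to $\cN(\sigma,c_j)$. The induction hypothesis at $\sigma_h$
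gives
$$S(\sigma,c_j,w)\ge\pi_{j+2}\cdots\pi_{j^*-1}\,\E[\id_{G_h}\Xi_h],$$
where
$$\Xi_h=w\,\id_{\Omega^*}\id_{\{\sigma_h'\le\tau_{j+2}\}}
\big(\cE^{N^h}(\sigma,\sigma_h)\,\cE^{\hat N}(\sigma_h,\tau_{j^*})\big)^\gamma.$$

As $h\to\infty$ we have $\sigma_h'\to\tau_{j+1}$. Moreover
$\tau_{j+1}<\tau_{j+2}$ on $\Omega^*$, and the integrands are uniformly bounded.
Hence $\Xi_h$ tends in probability to
$\Xi=w\id_{\Omega^*}\cE^{\hat N}(\sigma,\tau_{j^*})^\gamma$. For $x>0$ the
martingale $\E_t[\Xi\wedge x]$ is continuous and bounded, so
\begin{align*}
\E[\id_{G_h}(\Xi_h\wedge x)]
&=\E\big[\id_{G_h}\E_{\sigma_h'}[\Xi\wedge x]\big]+o(1)\\
&=\E\big[\id_{G_h}\E_{\tau_{j+1}}[\Xi\wedge x]\big]+o(1)
=\pi_{j+1}\E[\Xi\wedge x]+o(1).
\end{align*}
Letting $h\to\infty$ and then $x\to\infty$ proves (\ref{switch}).

\medskip\noindent{\it Step 2: averaging over switching rules.} We show that, for
a suitable $c_+$ and all $G\in\cF_{\tau_0}$,
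\begin{equation}\label{inf}
\E\big[\id_Ge^{\lambda\ang{L}_{t_1}}\big]=\infty\quad\Longrightarrow\quad
S(\tau_0,c_-,\id_G)=\infty .
\end{equation}
By the Dambis--Dubins--Schwarz theorem, $L_t=\widetilde W_{\ang{L}_t}$ for a
Brownian motion $\widetilde W$ on a possibly enlarged space. For an integer
$n\ge2$ put
$$\delta=\frac1{2n+1},\qquad s=\sqrt{2\log n},\qquad
c_+=c_-+\frac s{\sqrt\delta}.$$
Each interval $[i,i+1]$, $i\ge1$, contains the $n$ slots
$[i+(2l-1)\delta,\,i+2l\delta]$, $1\le l\le n$. Write the increment of
$\widetilde W$ over such a slot as $\sqrt\delta\,g_{il}$. The $g_{il}$ are
independent standard normal variables.

Fix $I\ge1$ and choose one slot $l_i$ for each $i\le I$. Apply Step 1 with the
numbers $a_j$ being $1$, the endpoints of the chosen slots, and $I+1$. The
product of the $\pi_j$ is at least $(k/(2c_+))^I$. On
$\Omega^*=\{\ang{L}_{t_1}>I+1\}$ we have
$\cE^{\hat N}(\tau_0,\tau_{j^*})=\prod_{i\le I}D_{il_i}$, where
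$$D_{il}=\exp\Big(c_-(\widetilde W_{i+1}-\widetilde W_i)-\frac{c_-^2}2
+sg_{il}-\frac{s^2}2-c_-s\sqrt\delta\Big).$$
Averaging (\ref{switch}) over the $n^I$ choices gives
\begin{equation}\label{avg}
S(\tau_0,c_-,\id_G)\ge\E[\id_{G\cap\Omega^*}F_1\cdots F_I],\qquad
F_i:=\frac k{2c_+n}\sum_{l=1}^nD_{il}^\gamma .
\end{equation}
The $F_i$ are independent and identically distributed.

We claim that $\E[F_1^{-1}]\to0$ as $n\to\infty$. Let $g^*=\max_lg_{1l}$. Keep
only the largest term of the sum, and use $e^{s^2/2}=n$, $s\sqrt\delta\le1$ and
the Cauchy--Schwarz inequality. This gives
$$\E[F_1^{-1}]\le C\,c_+n^{1+\gamma}\big(\E e^{-2\gamma sg^*}\big)^{1/2},$$
with $C$ depending only on $k$. Since
$\p(g_{11}>0.95s)\ge n^{-0.9025}/(Cs)$, we have
$\p(g^*\le0.95s)\le\exp(-n^{0.09})$ for large $n$. Also
$\E e^{-4\gamma sg^*}\le\E e^{-4\gamma sg_{11}}=n^{16\gamma^2}$. Thus, for large
$n$,
$$\E e^{-2\gamma sg^*}\le n^{-3.8\gamma}+n^{8\gamma^2}\exp(-n^{0.09}/2)
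\le2n^{-3.8\gamma}.$$
Hence $\E[F_1^{-1}]\le Cc_+n^{1-0.9\gamma}=Cc_+n^{-0.575}$. As
$c_+=O(\sqrt{n\log n})$, the claim follows.

Fix $n$, and with it $c_+$, so that $\E[F_1^{-1}]\le e^{-3\lambda}$. By the
Cauchy--Schwarz inequality and (\ref{avg}),
\begin{align*}
\p\big(G\cap\{\ang{L}_{t_1}>I+1\}\big)^2
&\le\E[\id_{G\cap\Omega^*}F_1\cdots F_I]\;\E[(F_1\cdots F_I)^{-1}]\\
&\le S(\tau_0,c_-,\id_G)\,e^{-3\lambda I}
\end{align*}
for every $I$. This proves (\ref{inf}).

\medskip\noindent{\it Step 3: a single martingale.} The time
$\tau_0=\inf\{t:\ang{L}_t\ge1\}\wedge t_1$ is strictly positive, so
$\cF_{\tau_0}$ has no atoms. The variable
$f=\E_{\tau_0}[e^{\lambda\ang{L}_{t_1}}]$ has infinite mean. There is therefore
a partition of $\Omega$ into sets $G^1,G^2,\dots\in\cF_{\tau_0}$ with
$\E[\id_{G^i}f]=\infty$ for all $i$. Indeed, if $\p(f=\infty)>0$, split that
event into countably many pieces of positive probability. Otherwise cut $\Omega$
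into infinitely many sets $\{x_j\le f<x_{j+1}\}$, over each of which $f$ has
integral at least one, and regroup them.

By (\ref{inf}), choose $N^i\in\cN(\tau_0,c_-)$ with
$\E[\id_{G^i}\cE^{N^i}(\tau_0,t_1)^\gamma]\ge1$. Let $N=c_-$ up to $\tau_0$, and
$N=\sum_i\id_{G^i}N^i$ afterwards. Then $N\in\cN(0,c_-)$. Since $L$ is bounded
and $\ang{L}_{\tau_0}\le1$, the factor $\cE^N(0,\tau_0)$ is bounded below by a
positive constant. Summing over $i$ gives $\E[\cE^N(0,t_1)^\gamma]=\infty$. \eof

\section{Nonuniqueness in a Market with Two Scenarios}\label{sec-ex}

Without (\ref{E}) the uniqueness statement of \cite{HJZ2} can fail as well, in
any dimension and under the definition used there. The example uses
trigonometric martingales run up to an exit time. Frei and dos Reis \cite{FR}
use a related device for systems of quadratic BSDEs.

Let $d\ge1$, $T=2$, $\mu_2=0$ and $0<\varepsilon\le1/2$. Put
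$$\omega=\frac{2\pi}{3\varepsilon},\qquad k_\pm=(2\pm\sqrt3)\,\omega,\qquad
\mu_1=(1+\varepsilon)^2k_+-(1+\varepsilon).$$
Then $0<k_--1<\mu_1$, so we may define $\bar\theta>0$ by
$\bar\theta^2=(k_--1)^{-1}-\mu_1^{-1}$. With $G=\{W^1_1>0\}$, let
$$r_t=\log(1+\varepsilon)\,\id_G\id_{\{t>1\}},\qquad
\theta_t=(\bar\theta,0,\dots,0)'\,\id_{G^c}\id_{\{t>1\}}.$$
As $\varepsilon\to0$, both $r$ and $\theta$ tend to zero uniformly, while
$\mu_1$ is of order $1/\varepsilon$.

\begin{theorem}
In this market, for every $x_0$, there is a straight line of strategies that are
equilibria at every time. Their values $J(0,x_0;u)$ are unbounded above.
\end{theorem}
\pf Here $B_T=1+\varepsilon\id_G$. The process $\rho$ is bounded on $[0,t]$ for
each $t<1$ and vanishes after time $1$. By Proposition \ref{char} it suffices to
verify (\ref{foc}).

Any square-integrable $\cF_1$-measurable $Y_1$ extends to a solution on $[1,2]$.
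On $G$ take $Y_t=Y_1$, $m_t=Y_1/(1+\varepsilon)$ and
$X_t=B_tY_1/(1+\varepsilon)^2$. On $G^c$ take
$$m=Y,\qquad X=\ell Y,\qquad dY=\mu_1\ell Y\theta'dW,\qquad
\ell_t=\frac1{1+\mu_1\bar\theta^2(2-t)} .$$
Direct substitution verifies (\ref{wealth}), (\ref{foc}) and $m_2=X_2=Y_2/B_2$.
The constants were chosen so that $K_1=k_+Y_1$ on $G$ and $K_1=k_-Y_1$ on $G^c$.

On $[0,1]$ we have $r=0$ and $\theta=0$. We set $m_t=\E_t[m_1]$ and
$X_t=\E_t[X_1]$, so $K$ is a martingale and (\ref{foc}) reads $dY=K\,dM$.
Consider the Sturm--Liouville problem
$$f''+\lambda f=0\ \mbox{ on }[1,1+\varepsilon],\qquad f'(1)=k_-f(1),\qquad
f'(1+\varepsilon)=k_+f(1+\varepsilon),$$
in which primes denote derivatives. Since $\cot(\pi/12)=2+\sqrt3$ and
$\cot(-7\pi/12)=2-\sqrt3$, the function
$f_1(x)=\sin(\omega(x-1-\varepsilon)+\pi/12)$ is an eigenfunction with
$\lambda_1=\omega^2$. It has opposite signs at the two endpoints. The lowest
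eigenvalue $\lambda_0$ has a strictly positive eigenfunction $f_0$, so
$\lambda_0<\lambda_1$. For $i=0,1$ put
$$Y^i=f_i(M)e^{\lambda_i\ang{M}/2},\qquad K^i=f_i'(M)e^{\lambda_i\ang{M}/2}.$$
By It\^o's formula these are local martingales with $dY^i=K^idM$. The boundary
conditions give the required relation between $K^i_1$ and $Y^i_1$. Both
processes belong to $\cS^2$, because $\ang{M}_1$ is a Brownian exit time from an
interval of length $\varepsilon$ and $\omega^2<\pi^2/(2\varepsilon^2)$.

We obtain equilibria $u^0,u^1$ with initial wealths $x^0>0$ and $x^1$. The
equilibrium $\hat u=u^1-(x^1/x^0)u^0$ starts from zero wealth. Its terminal
wealth $\hat\xi$ is not zero, since $Y^1_1$ takes both signs and $Y^0_1>0$.
Having price zero, $\hat\xi$ is not constant. For every $z\in\R$ the strategy
$(x_0/x^0)u^0+z\hat u$ is an equilibrium starting from $x_0$. Its value is a
quadratic polynomial in $z$ with leading coefficient
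$\frac12{\rm Var}(\hat\xi)>0$. \eof

\section{Concluding Remarks}\label{sec-concl}

For $d\ge2$, and with the equilibrium inequality imposed at almost every time,
the deterministic rate of \cite{HJZ1,HJZ2} can be replaced by exactly those
bounded rates that satisfy (\ref{E}). The condition sees the rate only through
$\int_0^Tr_sds$, and no smallness assumption on $\|r\|_\infty$ alone can take
its place. Nor can solvability of the Riccati system. In Theorem \ref{thm-neg}
that system has a regular solution, but the terminal wealth it prescribes has
infinite variance.

Three questions are not settled here. The first is whether Theorem
\ref{thm-neg} holds for $d=1$; our proof uses a second Brownian direction both
for $N$ and for $\theta$. The second is for which unbounded $\rho$ the
equilibrium of Theorem \ref{thm-pos} is an equilibrium at every time. The third
is which rates guarantee uniqueness alone, without existence.

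\appendix
\section{Derivation of (\ref{lin})}

Let $dY=(\eta Y+\Delta\phi)'dW$. By (\ref{ric}) and the product rule, the drift
of $\nu Y$ is
$$-Y\zeta'\eta+\zeta'(\eta Y+\Delta\phi)=\alpha\Delta .$$
So $m=\nu Y+p-\mu_2$ is a local martingale if and only if $p$ has drift
$-\alpha\Delta$.

The diffusion coefficient of $\ell Y$ is
$\Sigma=Y(\chi+\ell\eta)+\ell\Delta\phi$. Its drift is
$$Y[r\ell+\theta'(\chi+\ell\eta)-\chi'\eta]+\chi'(\eta Y+\Delta\phi)
=r\ell Y+\theta'\Sigma+\beta\Delta .$$
Let $Q$ be the diffusion coefficient of $q$. Then $X=\ell Y+q$ satisfies
(\ref{wealth}), necessarily with $u=\Sigma+Q$, if and only if $q$ has drift
$rq-\beta\Delta+\theta'Q$.

\section{Derivation of (\ref{quad})}

By (\ref{kap}), the process $\mu_1\ell=\kappa-\nu$ has diffusion coefficient
$\mu_1\chi=\upsilon-\zeta$ and drift $\kappa g+\kappa\zeta'\rho$. The drift
required by (\ref{ric}) is
$$r(\kappa-\nu)+\theta'(\upsilon-\zeta)
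+(\kappa-\nu)\theta'(\kappa\rho+\psi\theta)
-(\upsilon-\zeta)'(\kappa\rho+\psi\theta).$$
Using $\theta'\zeta=0$ and $\upsilon'\rho=0$, this becomes
$$r(\kappa-\nu)+\theta'\big[(1-\psi)\upsilon+\kappa(\kappa-\nu)\rho\big]
+(\kappa-\nu)\psi|\theta|^2+\kappa\zeta'\rho .$$
Equating the two drifts and substituting $\theta=\vartheta e$ gives
(\ref{quad}).

\end{document}
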